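# A Short Proof of Reversibility for Hybrid Monte-Carlo on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hybrid Monte-Carlo (HMC) algorithm of Beskos, Pinski, Sanz-Serna and Stuart samples a probability measure $\pi$ with density proportional to $e^{-\Phi}$ with respect to a centred Gaussian measure on a separable Hilbert space. We give a short, self-contained proof that the algorithm is reversible under $\pi$. We assume that the Gaussian is carried by a Sobolev-like space $\mathcal H^\ell$, that the potential $\Phi$ is measurable, and that the force is a measurable map from $\mathcal H^\ell$ to its dual. This covers the original hypotheses.

The proof adds one real coordinate to the phase space. The proposal then becomes an exactly measure-preserving involution, which is accepted precisely when it stays in a fixed set. No finite-dimensional approximation, Radon–Nikodym calculus or general Metropolis–Hastings theorem is needed. When the force is $-D\Phi$ and is globally Lipschitz, the invariance and reversibility theorems for the exact flow follow by letting the step size tend to zero.

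## 1. Introduction

Let $\pi_0=N(0,\mathcal C)$ be a Gaussian measure on a separable Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle,|\cdot|)$. Bayesian inverse problems and conditioned diffusions lead to probability measures of the form

$$\pi(dq)=Z^{-1}e^{-\Phi(q)}\,\pi_0(dq). \tag{1}$$

Beskos, Pinski, Sanz-Serna and Stuart [4] extended the HMC method of [8] to such targets. Their main result, Theorem 3.3 of [4], says that the resulting Markov chain is reversible under $\pi$. Our purpose is to simplify its proof.

In $\mathbb R^N$ reversibility is easy, because the integrator preserves volume and the energy can be compared at the two ends of a trajectory. In infinite dimensions there is no volume, and the energy is almost surely infinite. Two ways around this are in use. The first, taken in [4] and again in [14], is to project onto $N$ modes and pass to the limit with estimates uniform in $N$.

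The second is due to Beskos, Kalogeropoulos and Pazos [3], who proved invariance of $\pi$ without Lipschitz hypotheses; see also [2]. Glatt-Holtz, Krometis and Mondaini [10, Theorems 2.1 and 4.18] obtained reversibility by this route for a wider family of algorithms, and [9] surveys it. These are the simplest earlier proofs known to us. They have four steps:

- (a) the Cameron–Martin theorem gives the density produced by one velocity update;
- (b) a chain rule for Radon–Nikodym derivatives of image measures is iterated along the trajectory;
- (c) the resulting product is identified with the exponential of the energy increment;
- (d) an accept/reject argument for involutions that do not preserve the measure, in the tradition of [15, 1], is applied.

We instead enlarge the phase space by one real variable, so that every substep preserves one explicit measure. Step (b) disappears, since measure-preserving maps may simply be composed. Step (d) becomes the observation that a measure-preserving involution can be restricted to an invariant set. Step (a) is replaced by the fact that a shear of the plane preserves area, and (c) is a telescoping sum. The whole argument is in Subsections 4.1 and 4.2.

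The devices we use have a history. An auxiliary energy that decides acceptance appears in Creutz's demon method [6], and in Neal's slice sampling [12] and deterministic description of Metropolis updates [13]. Bou-Rabee [5] has recently used a volume-preserving involution with an exponential threshold variable in $\mathbb R^N$. Making a nonsingular map measure-preserving by adding a real coordinate is Maharam's construction [11], studied for affine maps of Gaussian spaces in [7]. Our Lemma 4.1 is the Cameron–Martin formula in that form, and we prove it directly. What we contribute is the combination of these devices into a proof of the theorem of [4]. That the theorem survives without regularity of the force is already known from [3, 10].

Section 2 motivates the new variable in finite dimensions. Section 3 describes the algorithm and states the results, Section 4 contains the proofs, and Section 5 concludes.

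## 2. Standard HMC on $\mathbb R^N$

This section is motivation only and is not used in the proofs. In $\mathbb R^N$, with position $q$ and velocity $v$, the energy is

$$H=H_0+\Phi(q),\qquad H_0=\tfrac12\langle q,\mathcal C^{-1}q\rangle+\tfrac12\langle v,\mathcal C^{-1}v\rangle .$$

One way to perform the Metropolis test is to draw a standard exponential variable $E$, set a ceiling $c=H(q,v)+E$, and accept if the energy of the proposal is at most $c$. In equilibrium, the law of $(q,v,c)$ is proportional to

$$e^{-c}\,dq\,dv\,dc\quad\text{restricted to}\quad\{H\le c\}.$$

The integrator preserves the unrestricted measure, since it preserves volume and leaves $c$ fixed. The test rejects exactly the moves that leave the set.

Neither $dq\,dv$ nor $c$ has a meaning when $N=\infty$. However, in the variable $y=c-H_0(q,v)$ the measure and the set become, up to a constant factor,

$$\pi_0(dq)\,\pi_0(dv)\,e^{-y}dy\qquad\text{and}\qquad\{\Phi(q)\le y\}.$$

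Both make sense on a Hilbert space. So does the motion of $y$: each substep lowers $y$ by the increment of $H_0$, and that increment is finite.

## 3. The Algorithm

We recall the construction of [4], keeping the numbering of its three theorems.

### 3.1. Assumptions on $\pi_0$, $\Phi$ and $f$

Let $\{\phi_j\}_{j\ge1}$ be an orthonormal basis with $\mathcal C\phi_j=\lambda_j^2\phi_j$ and $\lambda_j>0$. We identify $q$ with its coordinates $q_j$, which under $\pi_0$ are independent with laws $N(0,\lambda_j^2)$. For $r\in\mathbb R$, let $\mathcal H^r$ be the space of sequences with $|q|_r^2=\sum_j j^{2r}q_j^2<\infty$. The pairing $\langle g,v\rangle=\sum_jg_jv_j$ identifies $\mathcal H^{-r}$ with the dual of $\mathcal H^r$.

**Condition 3.1.** *For some fixed $\ell\ge0$, $\;m:=\sum_j j^{2\ell}\lambda_j^2<\infty$.*

Since $m=\int|q|_\ell^2\,d\pi_0$, we have $\pi_0(\mathcal H^\ell)=1$. Since each $j^{2\ell}\lambda_j^2$ is at most $m$, every $g\in\mathcal H^{-\ell}$ satisfies

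$$|\mathcal Cg|_\ell\le m|g|_{-\ell},\qquad |\mathcal C^{1/2}g|^2=\langle g,\mathcal Cg\rangle\le m|g|_{-\ell}^2. \tag{2}$$

**Condition 3.2.** *The potential $\Phi:\mathcal H^\ell\to\mathbb R$ and the force $f:\mathcal H^\ell\to\mathcal H^{-\ell}$ are Borel measurable, and $Z=\int e^{-\Phi}d\pi_0<\infty$.*

The last condition is needed only for the exact flow.

**Condition 3.3.** *$\Phi$ is Fréchet differentiable on $\mathcal H^\ell$, and $f=-D\Phi:\mathcal H^\ell\to\mathcal H^{-\ell}$ is globally Lipschitz.*

The hypotheses of [4] imply all three conditions. It is assumed there that $\lambda_j=\Theta(j^{-\kappa})$ and $0\le\ell<\kappa-\frac12$, which gives Condition 3.1. Condition 3.3 is assumed there as well, and it gives measurability. Finally, $\Phi+\epsilon|\cdot|_\ell^2$ is assumed to be bounded below for every $\epsilon>0$. This gives $Z<\infty$, because for $2\epsilon m<1$,

$$\int e^{\epsilon|q|_\ell^2}\,\pi_0(dq)=\prod_j\big(1-2\epsilon j^{2\ell}\lambda_j^2\big)^{-1/2}<\infty .$$

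We call a transition kernel $P$ *reversible under $\pi$* if $\pi(dq)P(q,dq')$ is symmetric. Equivalently, if $q\sim\pi$ and $q'$ is the next state, then $(q,q')$ and $(q',q)$ have the same law.

### 3.2. Flow

On $\mathcal H^\ell\times\mathcal H^\ell$, let $\Pi=\pi\otimes\pi_0$ and consider

$$\frac{dq}{dt}=v,\qquad\frac{dv}{dt}=-q+\mathcal Cf(q). \tag{3}$$

Under Condition 3.3 the right-hand side is globally Lipschitz by (2), so (3) has a global flow $\Xi^t$.

**Theorem 3.1.** *Under Conditions 3.1–3.3, $\Xi^t$ preserves $\Pi$ for every $t\in\mathbb R$.*

**Theorem 3.2.** *Under Conditions 3.1–3.3, for every $t\in\mathbb R$, the chain that draws $v\sim\pi_0$ and moves from $q$ to the position component of $\Xi^t(q,v)$ is reversible under $\pi$.*

### 3.3. Numerical Integrator

The integrator is built from a kick and a rotation,

$$\Xi_1^t(q,v)=(q,\;v+t\,\mathcal Cf(q)),\qquad \Xi_2^t(q,v)=(q\cos t+v\sin t,\;v\cos t-q\sin t).$$

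By (2), both map $\mathcal H^\ell\times\mathcal H^\ell$ into itself. One step of size $h$ is $\Psi_h=\Xi_1^{h/2}\circ\Xi_2^h\circ\Xi_1^{h/2}$.

### 3.4. Accept/Reject Rule

Fix a number of steps $I\ge1$, and write $(q_i,v_i)=\Psi_h^i(q_0,v_0)$ and $f_i=f(q_i)$. The energy increment is defined, as in equation (28) of [4], by

$$\begin{aligned}\Delta\mathsf H(q_0,v_0)={}&\Phi(q_I)-\Phi(q_0)+\frac{h^2}{8}\Big(|\mathcal C^{1/2}f_0|^2-|\mathcal C^{1/2}f_I|^2\Big)\\&+\frac h2\sum_{i=0}^{I-1}\Big(\langle f_i,v_i\rangle+\langle f_{i+1},v_{i+1}\rangle\Big).\end{aligned} \tag{4}$$

Every term is finite by (2).

> **Table 1: One transition of HMC on $\mathcal H^\ell$, from the state $q_0$.**
>
> (i) Draw $v_0\sim\pi_0$, independently of the past.
>
> (ii) Compute $(q_I,v_I)=\Psi_h^I(q_0,v_0)$.
>
> (iii) Move to $q_I$ with probability $\min\{1,e^{-\Delta\mathsf H(q_0,v_0)}\}$, and otherwise stay at $q_0$.

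**Theorem 3.3.** *Under Conditions 3.1 and 3.2, for every $h\in\mathbb R$ and $I\ge1$, the chain of Table 1 is reversible under $\pi$.*

In [4] one takes $I=\lfloor T/h\rfloor$ with $T,h>0$. If that number is zero, the chain does not move and is trivially reversible. Thus Theorem 3.3 contains the main theorem of [4].

## 4. Proofs

### 4.1. The Lifted Integrator

On $\mathcal H^\ell\times\mathcal H^\ell\times\mathbb R$ consider the $\sigma$-finite measure

$$\Lambda(dq,dv,dy)=\pi_0(dq)\,\pi_0(dv)\,e^{-y}dy$$

and the Borel maps

$$\begin{aligned}
K^t(q,v,y)&=\Big(q,\;v+t\,\mathcal Cf(q),\;y-t\langle f(q),v\rangle-\tfrac{t^2}{2}|\mathcal C^{1/2}f(q)|^2\Big),\\
R^t(q,v,y)&=\big(\Xi_2^t(q,v),\;y\big),\\
S(q,v,y)&=(q,-v,y).
\end{aligned}$$

Substitution shows that $S^2=\mathrm{id}$ and

$$SK^tS=K^{-t}=(K^t)^{-1},\qquad SR^tS=R^{-t}=(R^t)^{-1}. \tag{5}$$

**Lemma 4.1.** *The maps $S$, $R^t$ and $K^t$ preserve $\Lambda$.*

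*Proof.* The maps $S$ and $R^t$ fix $y$ and act orthogonally on each pair $(q_j,v_j)$. Under $\pi_0\otimes\pi_0$ these pairs are independent isotropic Gaussians, so both maps preserve $\Lambda$.

Since $K^t$ fixes $q$, it suffices to show that it preserves $\pi_0(dv)\,e^{-y}dy$ for each $q$. Put $g=f(q)$ and $\sigma^2=\langle g,\mathcal Cg\rangle$. If $\sigma=0$, then $g=0$ and nothing moves. Otherwise write

$$v=w+s\,\mathcal Cg,\qquad s=\sigma^{-2}\langle g,v\rangle,\qquad\text{so that }\langle g,w\rangle=0 .$$

Under $\pi_0$ the pair $(s,w)$ is centred Gaussian, with $\mathbb E s^2=\sigma^{-2}$ and

$$\mathbb E[s\,w_j]=\mathbb E[s\,v_j]-\lambda_j^2g_j\,\mathbb Es^2=0\qquad\text{for all }j.$$

Hence $s$ and $w$ are independent. If $\nu$ is the law of $w$, then in these coordinates the measure is a constant multiple of

$$\nu(dw)\,e^{-(y+\sigma^2s^2/2)}\,ds\,dy .$$

The map fixes $w$ and acts by

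$$(s,y)\mapsto\big(s+t,\;y-\sigma^2(ts+t^2/2)\big).$$

This shear preserves both the area $ds\,dy$ and the value of $y+\sigma^2s^2/2$. $\square$

### 4.2. Reversibility of the Algorithm

*Proof of Theorem 3.3.* **The proposal.** Let $\widehat\Psi=K^{h/2}R^hK^{h/2}$ and $J=S\widehat\Psi^I$. By (5), $S\widehat\Psi S=\widehat\Psi^{-1}$, so $J^2=\mathrm{id}$. By Lemma 4.1, $J$ preserves $\Lambda$.

The map $\widehat\Psi$ acts on $(q,v)$ as $\Psi_h$, so we may write $\widehat\Psi^i(q_0,v_0,y_0)=(q_i,v_i,y_i)$. The points $K^{h/2}(q_i,v_i,y_i)$ and $K^{-h/2}(q_{i+1},v_{i+1},y_{i+1})$ are related by $R^h$ and therefore have the same last coordinate:

$$y_i-\tfrac h2\langle f_i,v_i\rangle-\tfrac{h^2}{8}|\mathcal C^{1/2}f_i|^2=y_{i+1}+\tfrac h2\langle f_{i+1},v_{i+1}\rangle-\tfrac{h^2}{8}|\mathcal C^{1/2}f_{i+1}|^2 .$$

Summing over $0\le i<I$ and comparing with (4) gives

$$y_I-\Phi(q_I)=y_0-\Phi(q_0)-\Delta\mathsf H(q_0,v_0). \tag{6}$$

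**The test.** Let $D=\{(q,v,y):y\ge\Phi(q)\}$. Take $q_0\sim\pi$, $v_0\sim\pi_0$ and a standard exponential variable $E$, all independent, and set

$$x=(q_0,\;v_0,\;\Phi(q_0)+E).$$

Since $e^{-\Phi(q_0)}e^{-E}=e^{-y_0}$, the law of $x$ is $Z^{-1}\Lambda|_D$. By (6), $Jx\in D$ if and only if $E\ge\Delta\mathsf H(q_0,v_0)$. Given $(q_0,v_0)$, this event has probability $\min\{1,e^{-\Delta\mathsf H(q_0,v_0)}\}$. The next state of the chain is therefore the position component of

$$J_Dx=\begin{cases}Jx&\text{if }Jx\in D,\\ x&\text{otherwise.}\end{cases}$$

**Symmetry.** The $\Lambda$-preserving involution $J$ maps $D\cap J^{-1}D$ onto itself, and $J_D$ is the identity on the rest of $D$. So $J_D$ is an involution of $D$ that preserves the law of $x$. Consequently

$$(x,J_Dx)\overset{d}{=}(J_Dx,J_D^2x)=(J_Dx,x). \tag{7}$$

Taking position components proves the theorem. $\square$

**Remark 1.** The same proof works under the weaker requirement on the force used in [3], namely that $\mathcal Cf(q)$ lie in the Cameron–Martin space. Suppose that $f(q)$ is a sequence, Borel in $q$, with $\sum_j\lambda_j^2f(q)_j^2<\infty$, and read $\langle f(q),v\rangle$ as a series. Condition 3.1 still gives $\mathcal Cf(q)\in\mathcal H^\ell$.

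For each $q$ the terms of the series are independent centred Gaussians with summable variances. Hence the set of $(q,v)$ on which it converges has full $\pi_0\otimes\pi_0$ measure. This set is invariant under kicks and under $v\mapsto-v$. Define $K^t$ to be the identity off it. Then (5) and Lemma 4.1 hold with the same proofs. By that lemma, $\Lambda$-almost every trajectory avoids the exceptional set, so (4) is defined and (6) holds almost everywhere, which is all that is needed.

### 4.3. The Exact Flow

*Proof of Theorems 3.1 and 3.2.* Fix $t$, set $h=t/I$, and let $I\to\infty$. We first check that for every $z=(q_0,v_0)$,

$$\Psi_h^Iz\to\Xi^tz,\qquad\Delta\mathsf H(z)\to0. \tag{8}$$

Give $\mathcal H^\ell\times\mathcal H^\ell$ its Hilbert norm $\|\cdot\|$, and let $F$ be the vector field in (3). Since $\mathcal Cf$ is Lipschitz, both $\Psi_h\zeta$ and $\Xi^h\zeta$ equal $\zeta+hF(\zeta)+O(h^2)$, uniformly for $\zeta$ in bounded sets. Since $\Xi_2^h$ is an isometry, $\Psi_h$ has Lipschitz constant at most $e^{b|h|}$ for some $b$ independent of $h$. The errors $\epsilon_i=\|\Psi_h^iz-\Xi^{ih}z\|$ therefore satisfy

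$$\epsilon_0=0,\qquad\epsilon_{i+1}\le e^{b|h|}\epsilon_i+O(h^2),$$

so $\max_{i\le I}\epsilon_i=O(|h|)$. This gives the first limit in (8).

In (4), the term with the factor $h^2$ now tends to zero. As $\langle f(q),v\rangle$ is Lipschitz on bounded sets, the sum is within $O(|h|)$ of a trapezoidal sum along the exact solution. Hence

$$\Delta\mathsf H(z)\to\Phi(q(t))-\Phi(q(0))+\int_0^t\langle f(q(\tau)),v(\tau)\rangle\,d\tau=0,$$

by the chain rule and $f=-D\Phi$. This proves (8).

Now take $z\sim\Pi$ and $E$ as in Subsection 4.2, and write $S$ also for $(q,v)\mapsto(q,-v)$. Since $E>0$ almost surely, (8) shows that the proposal is accepted for all large $I$. The $(q,v)$ component of $J_Dx$ therefore converges almost surely to $S\Xi^tz$. Passing to the limit in the $(q,v)$ components of (7) gives

$$(z,S\Xi^tz)\overset d=(S\Xi^tz,z).$$

Taking position components yields Theorem 3.2. The same identity shows that $S\Xi^tz\sim\Pi$, and since $S$ preserves $\Pi$, Theorem 3.1 follows. $\square$

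## 5. Conclusions

Reversibility of HMC on a Hilbert space can be proved in the same way as in $\mathbb R^N$, once the energy ceiling is measured relative to the Gaussian part of the Hamiltonian. The three elements of the algorithm then have separate roles:

- The Gaussian measure supplies $\Lambda$, which takes the place of volume.
- The integrator supplies an involution that preserves $\Lambda$, for any measurable force $f:\mathcal H^\ell\to\mathcal H^{-\ell}$.
- The potential supplies the set $D$, and the accept/reject rule keeps the chain inside it.

The relation $f=-D\Phi$ and the Lipschitz bound are used only for the exact flow. We have not addressed ergodicity, nor the convergence of spectral discretizations, which the longer argument of [4] also establishes.

## References

[1] C. Andrieu, A. Lee, S. Livingstone, A general perspective on the Metropolis-Hastings kernel, arXiv:2012.14881.

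[2] A. Beskos, M. Girolami, S. Lan, P.E. Farrell, A.M. Stuart, Geometric MCMC for infinite-dimensional inverse problems, J. Comput. Phys. 335 (2017) 327–351.

[3] A. Beskos, K. Kalogeropoulos, E. Pazos, Advanced MCMC methods for sampling on diffusion pathspace, Stochastic Process. Appl. 123 (2013) 1415–1453.

[4] A. Beskos, F.J. Pinski, J.M. Sanz-Serna, A.M. Stuart, Hybrid Monte Carlo on Hilbert spaces, Stochastic Process. Appl. 121 (2011) 2201–2230.

[5] N. Bou-Rabee, Persistence pays: square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform, arXiv:2610.35781.

[6] M. Creutz, Microcanonical Monte Carlo simulation, Phys. Rev. Lett. 50 (1983) 1411–1414.

[7] A.I. Danilenko, M. Lemańczyk, Ergodic cocycles of IDPFT systems and nonsingular Gaussian actions, arXiv:2006.08567.

[8] S. Duane, A.D. Kennedy, B.J. Pendleton, D. Roweth, Hybrid Monte Carlo, Phys. Lett. B 195 (1987) 216–222.

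[9] N.E. Glatt-Holtz, A.J. Holbrook, J.A. Krometis, C.F. Mondaini, A. Sheth, Sacred and profane: from the involutive theory of MCMC to helpful Hamiltonian hacks, arXiv:2410.17398.

[10] N.E. Glatt-Holtz, J.A. Krometis, C.F. Mondaini, On the accept-reject mechanism for Metropolis-Hastings algorithms, arXiv:2011.04493.

[11] D. Maharam, Incompressible transformations, Fund. Math. 56 (1964) 35–50.

[12] R.M. Neal, Slice sampling, Ann. Statist. 31 (2003) 705–767.

[13] R.M. Neal, The short-cut Metropolis method, arXiv:math/0508060.

[14] J. Pidstrigach, Convergence of preconditioned Hamiltonian Monte Carlo on Hilbert spaces, arXiv:2011.08578.

[15] L. Tierney, A note on Metropolis-Hastings kernels for general state spaces, Ann. Appl. Probab. 8 (1998) 1–9.
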